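# Learning Stationary Nash Equilibria of General-sum Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A stationary Nash equilibrium is the classical solution of a discounted Markov game. In general-sum games, the known sample bounds for learning one grow with the number of states, while the guarantees that avoid this dependence produce time-dependent policies. We show that stationary equilibria can be learned on arbitrary state spaces when the transitions are linear in $d$ known features. With a simulator, $\tilde O(kd^2(1-\gamma)^{-4}\epsilon^{-2})$ samples yield a product policy that is an $\epsilon$-Nash equilibrium at every state. Here $k$ is at most the number of agents, and at most $d+1$ if the rewards are linear. For a fixed number of agents, the dependence on $d$ and $\epsilon$ is optimal up to logarithms. Without a simulator, $\tilde O(kd^4(1-\gamma)^{-4}\epsilon^{-2})$ episodes suffice for an equilibrium at the initial state. We need no condition on the stage games, no continuity in the state, and no public randomization.

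## 1 Introduction

Discounted Markov games are a basic model of long-run interaction. They describe competing firms (Ericson and Pakes, 1995) and underlie much of multi-agent reinforcement learning, or MARL (Littman, 1994). Their classical solution is a *stationary* Nash equilibrium, in which each agent randomizes on its own and looks only at the current state. Finite games always have one (Fink, 1964). Finding it from data was the purpose of Nash Q-learning (Hu and Wellman, 2003), whose convergence proof requires special equilibria in all stage games. Without such conditions, value iteration can fail to reach a stationary equilibrium (Kearns et al., 2000; Zinkevich et al., 2005), and computing one is PPAD-hard (Daskalakis et al., 2023). Neither fact says how much *data* is needed.

The available bounds for unrestricted general-sum games scale with the number of state-action pairs (Subramanian et al., 2023). The usual remedy for a large state space is to assume that the transitions are linear in known features (Yang and Wang, 2019; Jin et al., 2020). This has worked for zero-sum games (Jia et al., 2019; Xie et al., 2020) and for finite-horizon general-sum games (Cisneros-Velarde and Koyejo, 2023). Applying a finite-horizon method to a discounted game, however, gives a policy that changes with time.

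The obstacle is equilibrium selection. A fixed rule for choosing an equilibrium of each stage game gives a small class of value functions. But such a rule is discontinuous, so the resulting Bellman map need not have a fixed point. If the choice is left free at every state, a fixed point exists, but it can overfit.

For example, let an agent choose between a reward of $\gamma/2$ and a move to a uniformly random state in $[0,1]$. At that state, a one-shot coordination game has equilibria worth $0$ and $1$. Consider the policy that makes the move, plays the good equilibrium at the sampled states, and plays the bad one elsewhere. It is an exact equilibrium of the empirical game. In the true game its Nash gap is $\gamma/2$, whatever the sample size.

This leads to the question we study:

*Can a stationary Nash equilibrium of a general-sum linear Markov game be learned from a number of samples that does not depend on the state space, and if so, at what rate?*

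We show that it can, at the rate $\epsilon^{-2}$. Our algorithm, *Tree-Nash*, keeps enough freedom of selection for a fixed point to exist, yet only estimates functions from classes with small covering numbers.

**Contributions.** Write $H=1/(1-\gamma)$.

- With a simulator, we learn a stationary policy that is an $\epsilon$-Nash equilibrium at all states from $\tilde O(kd^2H^4/\epsilon^2)$ samples. To our knowledge, no polynomial bound independent of the number of states was known for this problem.
- For a fixed number of agents, this matches the single-agent lower bound $\Omega(d^2H^3/\epsilon^2)$ in $d$ and $\epsilon$. A factor $H$ remains between the two.
- With linear rewards, the bound is $\tilde O(d^3H^4/\epsilon^2)$ for any number of agents. It does not depend on the number of actions.
- With only trajectories from an initial state, $\tilde O(kd^4H^4/\epsilon^2)$ episodes suffice. Every policy played during learning is itself a stationary product policy.

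### 1.1 Related Works

**Multi-agent RL.** Zhang et al. (2020) obtained sharp bounds for tabular discounted zero-sum games. For general-sum discounted games, Subramanian et al. (2023) studied the tabular plug-in method. Gao et al. (2021) studied decentralized Q-learning, also with linear approximation, in weakly acyclic games. In the finite-horizon case, guarantees are available for tabular (Liu et al., 2021), linear (Cisneros-Velarde and Koyejo, 2023) and low-rank games (Ni et al., 2022), and for correlated equilibria under per-agent features (Cui et al., 2023).

Xie et al. (2020) dealt with the instability of stage equilibria by rounding the Q-functions to a finite net before solving the stage game. We use this device at unsampled states. Gonzales et al. (2026) give a recent discussion of the same instability.

**Existence on general state spaces.** Exact stationary equilibria may not exist on uncountable state spaces (Levy and McLennan, 2015). Approximate ones exist under a density assumption (Nowak, 1985). Nowak and Raghavan (1992) obtained existence by convexifying the equilibrium payoffs with a public signal. He and Sun (2017) removed the signal for a class of decomposable kernels closely related to linear ones. We borrow the pattern of convexifying and then purifying. Those arguments assume that the kernel is known.

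**Linear function approximation in RL.** For one agent with a simulator, the minimax rate is $\tilde\Theta(d^2H^3/\epsilon^2)$ for small $\epsilon$ (Weisz et al., 2022; Kitamura et al., 2023). We query the simulator on a volumetric spanner (Hazan and Karnin, 2016; Bhaskara et al., 2023), and we explore with a growing set of policies, as in Agarwal et al. (2020). Our tree has the form of a merge-and-reduce scheme (Bentley and Saxe, 1980; Agarwal et al., 2013). Here the objects being reduced are families of equilibrium selections.

Section 2 describes the model, and Section 3 gives the algorithms and main results. Section 4 explains the proof, and Section 5 concludes. Complete proofs are in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\theta\|_G=(\theta^\top G\theta)^{1/2}$. For a matrix $y$ with columns $y_i$, let $\|y\|_*=\max_i\|y_i\|$. The indicator of a set $B$ is $1_B$. The notation $\tilde O$ hides polylogarithmic factors in $n,d,H,1/\epsilon$ and $1/\delta$.

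## 2 Preliminaries

There are $n$ agents with finite action sets $\mathcal A_i$. The state space $\mathcal S$ is a standard Borel space, which we identify with a Borel subset of $\mathbb R$. The resulting order is only a way of naming states and need not be related to the game. Let $\mathcal A=\prod_i\mathcal A_i$ and $\mathcal Z=\mathcal S\times\mathcal A$.

The discount factor $\gamma\in(0,1)$ and the measurable rewards $r_i:\mathcal Z\to[0,1]$ are known. The transition kernel $P$ is unknown. We write $Pf(z)=\int f(x)P(dx\mid z)$.

Let $\Sigma=\prod_i\Delta(\mathcal A_i)$ be the set of mixed action profiles. A *stationary product policy* is a measurable map $\pi:\mathcal S\to\Sigma$. Its value for agent $i$ from state $x$ is $V_i^\pi(x)=\mathbb E\sum_{t\ge0}\gamma^tr_i(z_t)$.

**Definition 2.1 (Stationary Nash equilibrium).** A stationary product policy $\pi$ is an *$\epsilon$-Nash equilibrium at $x$* if $V_i^{\nu,\pi_{-i}}(x)\le V_i^\pi(x)+\epsilon$ for every agent $i$ and every, possibly history-dependent, policy $\nu$ of that agent.

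**Linear Markov games.** We assume that $P(\cdot\mid z)=\phi(z)^\top\mu$, where $\phi:\mathcal Z\to\mathbb R^d$ is known and measurable and $\mu$ is an unknown vector of signed measures. Writing $\mu f=\int f\,d\mu$, we have $Pf=\phi^\top\mu f$. We use the standard normalization
$$\|\phi(z)\|\le1,\qquad\|\mu f\|\le\sqrt d\,\sup|f|.$$
By John's theorem, any bounded feature map satisfies it after a linear change of coordinates on its span.

**Reward dimension.** Let $\mathcal U\subseteq\mathbb R^n$ be the span of the all-ones vector and the vectors $(r_1(z),\dots,r_n(z))$ for $z\in\mathcal Z$. Put $k=\dim\mathcal U$. Then $k\le n$, and $k\le d+1$ when the rewards are linear in $\phi$.

Let $\mathcal U^q$ be the $kq$-dimensional space of $q\times n$ matrices with rows in $\mathcal U$, and let $\mathcal K=\mathcal U\cap[0,2H]^n$. For $f:\mathcal S\to\mathcal K$, the matrix $\mu f$ with columns $\mu f_i$ lies in the known compact convex set
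$$\mathcal W=\{w\in\mathcal U^d:\ \|w\|_*\le2H\sqrt d,\ \ 0\le\phi(z)^\top w_i\le2H\text{ for all }z,i\}.$$

**Performance metric.** With a *simulator*, the learner chooses any $z$ and receives a draw from $P(\cdot\mid z)$. We count these draws.

In the *online* model, the learner runs a policy from a fixed initial state $x_0$, and the episode ends after each transition with probability $1-\gamma$. We count episodes. An episode has mean length $H$, and its last state-action pair has law $\rho^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(z_t)$.

**Stage games and plans.** Fix a measurable *bonus* $b:\mathcal Z\to[0,1]$, which will be zero when a simulator is available. For $w\in\mathcal W$, define
$$Q_i^w(z)=(1-b(z))\big(r_i(z)+\gamma\,\phi(z)^\top w_i\big)+2H\,b(z).\tag{1}$$
The vector $Q^w(z)$ lies in $\mathcal K$. We extend functions of actions to mixed profiles by taking expectations. Let $\sigma(w,x)$ be the lexicographically least Nash equilibrium of the stage game $Q^w(x,\cdot)$. It is measurable in $x$.

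A *Nash plan* is a measurable map $x\mapsto(w(x),\pi(x))\in\mathcal W\times\Sigma$ such that $\pi(x)$ is a Nash equilibrium of $Q^{w(x)}(x,\cdot)$ for every $x$. Its *value* is $v(x)=Q^{w(x)}(x,\pi(x))$. We seek a Nash plan that is self-consistent, meaning that every $w(x)$ is close to $\mu v$.

## 3 Tree-Nash and its analysis

Tree-Nash (Algorithm 1) accesses the game through *probes*. A probe is a pair $(\rho,h)$, where $\rho$ is a distribution on $\mathcal Z$ and $h:\mathcal Z\to[-1,1]$ is a known measurable function. A draw from it is a pair $(z,x)$ with $z\sim\rho$ and $x\sim P(\cdot\mid z)$.

Given $m\ge d$ probes, let $P_j$ be the law of $x$ under probe $j$. Let $\Phi$ be the $m\times d$ matrix with rows $\mathbb E_{\rho_j}[h_j\phi]^\top$. The mean of $h_j(z)f(x)$ is then row $j$ of $\Phi\mu f$.

The algorithm also receives an estimate $\hat\Phi$ of $\Phi$, a batch size $R=2^L$ with $L\ge1$, and a confidence parameter $\delta$. We set
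$$\iota=\Big\lceil\log\frac{20nmR}\delta\Big\rceil,\quad\zeta=\frac HR,\quad\beta=80H\iota\sqrt{\frac{km}R},\quad\eta=8\iota\beta,\quad G=\hat\Phi^\top\hat\Phi+\frac1RI_d.\tag{2}$$

A *soft net* of a set $T$ in a normed space consists of finitely many points $t^s\in T$ and continuous weights $\psi^s\ge0$ that sum to one on the whole space. We require that $t\in T$ and $\psi^s(t)>0$ imply $\|t-t^s\|<2\zeta$. We always use the soft nets of Lemma A.1, with the norm $\|\cdot\|_*$, or the larger of two such norms for pairs.

In outline, the algorithm distributes the states over a random binary tree, with likely states near the root. Each node combines the equilibrium selections kept by its children and estimates their effect with fresh data. It then keeps one representative for each approximate value of the parameter and the estimate. Interpolating between representatives makes everything continuous, so a fixed point exists at the root. Finally, each interpolation is replaced by a random choice.

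---

**Algorithm 1: Tree-Nash**

**Input:** probes $(\rho_j,h_j)_{j\le m}$, $\hat\Phi$, $b$, $R=2^L$, $\delta$.

1. **Mark.** For $\ell=0,\dots,L$, take $4\iota2^\ell$ draws from every probe. Let $X^\ell$ be the set of next states seen in round $\ell$ and in no earlier round, and let $X=\bigcup_\ell X^\ell$. The *gaps* are the nonempty intersections of $\mathcal S$ with the connected components of $\mathbb R\setminus X$.

2. **Attach.** Take a complete binary tree of depth $L$ with root $o$. Independently attach each state in $X^\ell$ to a uniform node of depth $\ell$, and each gap to a uniform leaf. Let $X_u$ and $\mathcal I_u$ be the states and gaps attached to $u$. Let $B_u\subseteq\mathcal S$ be the union of everything attached to $u$ or its descendants.

3. **Initialize.** Let $\Omega=\mathcal W\times\Sigma^X$. Let $E$ consist of those $(w,\alpha)\in\Omega$ for which $\alpha_x$ is a Nash equilibrium of $Q^w(x,\cdot)$ at every $x\in X$. Take a soft net $(w^s,\psi^s)_s$ of $\mathcal W$, and put $v^s(x)=Q^{w^s}(x,\sigma(w^s,x))$.

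4. **Merge.** For $\ell=L,\dots,0$, take a fresh batch of $R$ draws $(z_{jt},x_{jt})_{t\le R}$ from each probe $j$. For each node $u$ of depth $\ell$ and each $e=(w,\alpha)\in\Omega$, define the function
$$f_u(e)=\sum_{x\in X_u}Q^w(x,\alpha_x)1_{\{x\}}+\sum_{I\in\mathcal I_u}\sum_s\psi^s(w)\,v^s1_I+\sum_{c\text{ child of }u}\sum_s\psi_c^s(e)\,f_c(e_c^s).\tag{3}$$
Let $y_u(e)\in\mathcal U^m$ have $j$-th row $\frac1R\sum_th_j(z_{jt})\,f_u(e)(x_{jt})$. If $u\ne o$, take a soft net of
$$T_u=\{(w,y_u(e)):e=(w,\alpha)\in E\}.$$
Choose *representatives* $e_u^s\in E$ that map to its points, and let $\psi_u^s(e)$ be its weights at $(w,y_u(e))$.

5. **Solve.** Find $e_o=(w_o,\alpha_o)\in E$ such that $w_o\in\arg\min_{w\in\mathcal W}\|\hat\Phi w-y_o(e_o)\|_*$.

6. **Resample.** Move down the tree, using fresh randomness for each choice.
   - At a node $u$ with parent $p$, let $e_u=(w_u,\alpha_u)$ be $e_u^s$ with probability $\psi_u^s(e_p)$.
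   - For every node $u$ and every $x\in X_u$, set $w(x)=w_u$ and $\pi(x)=(\alpha_u)_x$.
   - For each gap $I\in\mathcal I_u$, draw $s$ with probability $\psi^s(w_u)$. Set $w(x)=w^s$ and $\pi(x)=\sigma(w^s,x)$ on $I$.

**Output:** the plan $(w(\cdot),\pi(\cdot))$.

---

**Remark 3.1 (About the output and the computation).** The random choices in step 6 are made once, by the learner. The output is a fixed policy with finitely many parameters, and the agents share no randomness when they play it. Our guarantees concern samples only, and the algorithm is not computationally efficient. Its unspecified choices can all be made from compact sets; we take the lexicographically least option so that they are measurable.

In the online model, Algorithm 2 builds the probes one at a time.

---

**Algorithm 2: Online Tree-Nash**

**Input:** $R=2^L$, $\delta$.

Let $m$ be the least positive integer with $2^m>((m+1)R)^d$. Use $\delta/(2m)$ in place of $\delta$ in (2) and in Algorithm 1. Start with $\hat\Phi=0$ and $m$ probes that have $h_j=0$ and follow the uniform policy.

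For $j=1,\dots,m$:

1. Form $G$ and set $b(z)=\min\{1,\ \eta\|\phi(z)\|_{G^{-1}}/H\}$. Run Algorithm 1 to obtain $\pi$.
2. From $m\iota R$ episodes of $\pi$, compute the empirical estimate of $c(g)=\mathbb E_{\rho^\pi}|g^\top G^{-1/2}\phi|$ for every $g\in\{\pm d^{-1/2}\}^d$. If all estimates are at most $3$, **return** $\pi$.
3. Otherwise, choose $g$ with an estimate above $3$. Set $\rho_j=\rho^\pi$ and $h_j=\operatorname{sign}(g^\top G^{-1/2}\phi)$. Set row $j$ of $\hat\Phi$ to the empirical estimate of $\mathbb E_{\rho_j}[h_j\phi]$ from $8m\iota R$ new episodes.

---

Our main results follow. In both, $\epsilon,\delta\in(0,1)$.

**Theorem 3.1 (Learning with a simulator).** *Let $z_1,\dots,z_{2d}$ be as in Lemma A.3. Run Algorithm 1 with $b=0$, with $\rho_j$ the point mass at $z_j$, with $h_j=1$, and with $\hat\Phi=\Phi$. Let $R$ be the least power of two for which $2H\eta\le\epsilon$. The algorithm uses*
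$$\tilde O\!\left(\frac{kd^2H^4}{\epsilon^2}\right)$$
*samples. With probability at least $1-\delta$, its stationary product policy is an $\epsilon$-Nash equilibrium at every state.*

**Theorem 3.2 (Learning online).** *Run Algorithm 2 with $R$ the least power of two for which $21H\eta\sqrt d\le\epsilon$. It uses $\tilde O(kd^4H^4/\epsilon^2)$ episodes. With probability at least $1-\delta$, it returns a stationary product policy that is an $\epsilon$-Nash equilibrium at $x_0$.*

**Sample efficiency.** Neither bound involves the number of states or actions, even inside a logarithm. Since Nash equilibria are also correlated equilibria, the same bounds hold for stationary correlated and coarse correlated equilibria.

**About the number of agents.** Outside logarithms, $n$ enters only through $k$. With linear rewards, Theorem 3.1 gives $\tilde O(\min\{n,d\}\,d^2H^4/\epsilon^2)$. In that case the rewards need not be known beforehand, provided the simulator reports them, because their values at $z_1,\dots,z_{2d}$ determine them.

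**Comparison with single-agent RL.** One agent already needs $\Omega(d^2H^3/\epsilon^2)$ samples (Weisz et al., 2022; see Proposition A.4). For fixed $n$ and fixed $\gamma\ge1/2$, the minimax sample complexity with a simulator is therefore $\tilde\Theta(d^2/\epsilon^2)$. We do not know whether the extra factors $k$ and $H$ are necessary.

**Comparison with tabular and finite-horizon results.** The bounds of Subramanian et al. (2023) are proportional to $|\mathcal S||\mathcal A|$. The example in Section 1 shows that an arbitrary equilibrium of the empirical game is not enough on an infinite state space. Cisneros-Velarde and Koyejo (2023) report $\tilde O(d^3H^5/\epsilon^2)$ episodes for time-dependent policies in games of horizon $H$. Theorem 3.2 attains the same rate in $\epsilon$ with a stationary policy. Its proof adapts their argument that optimistic stage equilibria bound every agent's Nash gap by one common on-policy bonus.

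## 4 Proving the main results

The analysis rests on two lemmas about Algorithm 1.

**Lemma 4.1 (Uniform estimation).** *With probability at least $1-16nmRe^{-\iota}$, the following event $\mathcal E$ holds. Every gap $I$ has $P_j(I)\le1/R$ for all $j$, and every node $u$ of depth $\ell$ satisfies*
$$\sup_{e\in\Omega}\|y_u(e)-\Phi\mu f_u(e)\|_*\le\beta\,2^{-\ell/2}.$$

**Lemma 4.2 (Resampling).** *Fix an outcome of steps 1–5 in $\mathcal E$. Step 6 returns a Nash plan with $\|w(x)-w_o\|_*\le2\zeta(L+1)$ for all $x$. With probability at least $1-2ne^{-\iota}$, its value $v$ satisfies*
$$\|\Phi\mu(v-f_o(e_o))\|_*\le7\iota\beta.$$

**The roles of Lemma 4.1 and Lemma 4.2.** Each node inherits only the representatives of its two children and adds only $O(m\iota)$ states. The functions it estimates therefore lie in the convex hull of $\exp(O(km\iota))$ functions, and this count does not grow from one level to the next. The random attachment also gives a node of depth $\ell$ probability $O(\iota2^{-\ell})$ under *every* probe. These two facts give Lemma 4.1.

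Two representatives with similar estimates may prescribe very different play. By Lemma 4.1, however, their true effects differ by only $O(\beta2^{-\ell/2})$. Choosing between them at random produces a centered error of that size. The squares of these errors sum to $O(\beta^2)$ on each level, which gives Lemma 4.2.

Together, the lemmas yield the following statement.

**Proposition 4.3 (Self-consistency).** *Suppose $\|\hat\Phi-\Phi\|\le R^{-1/2}$. Algorithm 1 uses at most $10m\iota R$ draws. With probability at least $1-\delta$, it returns a Nash plan whose value $v$ satisfies*
$$\|\mu v_i-w_i(x)\|_G\le\eta\qquad\text{for all }i\text{ and all }x\in\mathcal S.$$

### 4.1 Proof sketch of Theorems 3.1 and 3.2

The parameter $\mu f_o(e_o)$ is feasible in step 5, and by Lemma 4.1 it nearly fits $y_o(e_o)$. Hence $w_o$ is close to it in the directions measured by the probes. Lemma 4.2 lets us replace $f_o(e_o)$ by $v$ and $w_o$ by $w(x)$, which proves Proposition 4.3.

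With a simulator, the probes satisfy $|\phi(z)^\top\theta|\le\|\theta\|_G$ for all $z$ and $\theta$. Thus $v$ satisfies the equilibrium Bellman inequalities up to an error $\eta$ at every state, and the Nash gap is at most $2H\eta$.

Online, the bonus makes $v_i$ an upper bound on the value of every deviation by agent $i$. The Nash gap is then at most $3H\eta\,\mathbb E_{\rho^\pi}\|\phi\|_{G^{-1}}$. If the algorithm stops, this expectation is $O(\sqrt d)$. Otherwise the new probe doubles $\det G$, which can happen only $\tilde O(d)$ times.

## 5 Conclusion

Stationary Nash equilibria of general-sum linear Markov games can be learned without any dependence on the size of the state or action spaces. With a simulator and a fixed number of agents, the dependence on dimension and accuracy is the same as for one agent, up to logarithms.

Several gaps remain. Our simulator bound exceeds the lower bound by a factor $kH$, and our online bound has an additional factor $d^2$. It would also be useful to know which nonlinear function classes allow the same compression of equilibrium selections.

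## References

- Agarwal, A., Henaff, M., Kakade, S., and Sun, W. (2020). PC-PG: Policy cover directed exploration for provable policy gradient learning. *NeurIPS*.
- Agarwal, P. K., Cormode, G., Huang, Z., Phillips, J. M., Wei, Z., and Yi, K. (2013). Mergeable summaries. *ACM Transactions on Database Systems*.
- Bentley, J. L., and Saxe, J. B. (1980). Decomposable searching problems I. *Journal of Algorithms*.
- Bercu, B., and Touati, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Annals of Applied Probability*.
- Bhaskara, A., Mahabadi, S., and Vakilian, A. (2023). Tight bounds for volumetric spanners and applications. *NeurIPS*.
- Cisneros-Velarde, P., and Koyejo, S. (2023). Finite-sample guarantees for Nash Q-learning with linear function approximation. arXiv:2303.00177.
- Cui, Q., Zhang, K., and Du, S. S. (2023). Breaking the curse of multiagents in a large state space. *COLT*.
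- Daskalakis, C., Golowich, N., and Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.
- Ericson, R., and Pakes, A. (1995). Markov-perfect industry dynamics. *Review of Economic Studies*.
- Fink, A. M. (1964). Equilibrium in a stochastic $n$-person game. *Journal of Science of the Hiroshima University*.
- Gao, Z., Ma, Q., Başar, T., and Birge, J. R. (2021). Finite-sample analysis of decentralized Q-learning for stochastic games. arXiv:2112.07859.
- Gonzales, J., Horwitz, M., Mazumdar, E., and Ratliff, L. J. (2026). Strategically robust multi-agent reinforcement learning with linear function approximation. arXiv:2603.09208.
- Hazan, E., and Karnin, Z. (2016). Volumetric spanners: An efficient exploration basis for learning. *JMLR*.
- He, W., and Sun, Y. (2017). Stationary Markov perfect equilibria in discounted stochastic games. *Journal of Economic Theory*.
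- Hu, J., and Wellman, M. P. (2003). Nash Q-learning for general-sum stochastic games. *JMLR*.
- Jia, Z., Yang, L. F., and Wang, M. (2019). Feature-based Q-learning for two-player stochastic games. arXiv:1906.00423.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Kearns, M., Mansour, Y., and Singh, S. (2000). Fast planning in stochastic games. *UAI*.
- Kitamura, T., et al. (2023). Regularization and variance-weighted regression achieves minimax optimality in linear MDPs. *ICML*.
- Levy, Y. J., and McLennan, A. (2015). Corrigendum to "Discounted stochastic games with no stationary Nash equilibrium: Two examples." *Econometrica*.
- Littman, M. L. (1994). Markov games as a framework for multi-agent reinforcement learning. *ICML*.
- Liu, Q., Yu, T., Bai, Y., and Jin, C. (2021). A sharp analysis of model-based reinforcement learning with self-play. *ICML*.
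- Ni, C., Song, Y., Zhang, X., Jin, C., and Wang, M. (2022). Representation learning for general-sum low-rank Markov games. arXiv:2210.16976.
- Nowak, A. S. (1985). Existence of equilibrium stationary strategies in discounted noncooperative stochastic games with uncountable state space. *Journal of Optimization Theory and Applications*.
- Nowak, A. S., and Raghavan, T. E. S. (1992). Existence of stationary correlated equilibria with symmetric information for discounted stochastic games. *Mathematics of Operations Research*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
- Subramanian, J., Sinha, A., and Mahajan, A. (2023). Robustness and sample complexity of model-based MARL for general-sum Markov games. *Dynamic Games and Applications*.
- Weisz, G., György, A., Kozuno, T., and Szepesvári, C. (2022). Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*.
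- Xie, Q., Chen, Y., Wang, Z., and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*.
- Yang, L. F., and Wang, M. (2019). Sample-optimal parametric Q-learning using linearly additive features. *ICML*.
- Zhang, K., Kakade, S., Başar, T., and Yang, L. F. (2020). Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *NeurIPS*.
- Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.
- Zinkevich, M., Greenwald, A., and Littman, M. L. (2005). Cyclic equilibria in Markov games. *NeurIPS*.

# APPENDIX

## A Auxiliary results

The results in this section are standard. Proofs or precise references are in Appendix C.

**Lemma A.1 (Soft nets).** *A nonempty subset of a ball of radius $\varrho$ in a $q$-dimensional normed space has a soft net with at most $(1+2\varrho/\zeta)^q$ points.*

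**Lemma A.2 (Concentration).** *Let $\tau>0$.*

*(a) If $Y$ is a sum of independent $[0,1]$-valued variables and $\mathbb EY\le M$, then $\Pr[Y\ge2M+\tau]\le e^{-\tau}$.*

*(b) If $Y_t$ are independent, bounded and centered, and $V>0$, then*
$$\Pr\Big[\sum_tY_t\ge\sqrt{2V\tau}\ \text{ and }\ \sum_t(Y_t^2+\mathbb EY_t^2)\le V\Big]\le e^{-\tau}.$$

*(c) If $D_t$ are martingale differences in a Euclidean space, with $\|D_t\|\le c_t$ for constants $c_t$, then*
$$\Pr\Big[\Big\|\sum_tD_t\Big\|>\Big(2\tau\sum_tc_t^2\Big)^{1/2}\Big]\le2e^{-\tau}.$$

**Lemma A.3 (Volumetric spanner).** *There are $z_1,\dots,z_{2d}\in\mathcal Z$, depending only on $\phi$ and not necessarily distinct, such that $(\phi(z)^\top\theta)^2\le\sum_j(\phi(z_j)^\top\theta)^2$ for all $z$ and $\theta$.*

**Proposition A.4 (Single-agent lower bound; cf. Weisz et al., 2022).** *Let $d\ge3$, $\gamma\ge1/2$ and $\epsilon\le H/128$. Suppose an algorithm makes at most $N$ simulator calls and, in every $n$-agent linear game of dimension $d$, returns a stationary $\epsilon$-Nash equilibrium at $x_0$ with probability at least $3/4$. Then $N=\Omega(d^2H^3/\epsilon^2)$.*

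## B Proving Theorems 3.1 and 3.2

From (2) we have $\iota\ge4$, $L+1\le1.5\iota$ and $1+4\sqrt mR\le e^\iota$. The tree has fewer than $2R$ nodes.

### B.1 Preliminary technical results

**Lemma B.1 (The algorithm is well defined).** *Each $f_u(e)$ is measurable, takes values in $\mathcal K$, and vanishes outside $B_u$. Every soft net in Algorithm 1 has at most $e^{2km\iota}$ points. The point $e_o$ in step 5 exists.*

*Proof.* We argue upward from the leaves. In (3), the pieces indexed by $x$, $I$ and $c$ have disjoint supports in $B_u$. Each is a convex combination of measurable $\mathcal K$-valued functions, which proves the first claim.

The representatives are fixed and the weights are continuous. By induction, $f_u(e)(x)$ is therefore continuous in $e$ for each $x$. Hence $y_u$ and $\psi_u^s$ are continuous on $\Omega$.

The set $E$ is nonempty by Nash's theorem. Both $\mathcal W$ and $T_u$ lie in balls of radius $2H\sqrt m$ in spaces of dimension at most $2km$. Lemma A.1 gives at most $(1+4\sqrt mR)^{2km}\le e^{2km\iota}$ points.

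For step 5, map $e=(w,\alpha)\in\Omega$ to the set of $(w',\alpha')\in\Omega$ such that

- $w'$ minimizes $\|\hat\Phi w'-y_o(e)\|_*$ over $\mathcal W$, and
- $\alpha'_{x,i}$ maximizes $Q_i^w(x,\cdot,\alpha_{x,-i})$ over $\Delta(\mathcal A_i)$, for all $x\in X$ and all $i$.

The set $\Omega$ is compact, convex and finite-dimensional. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which is the required $e_o$. ∎

**Lemma B.2 (The tree is balanced).** *With probability at least $1-12mRe^{-\iota}$, the following hold for all probes $j$, gaps $I$ and nodes $u$, where $\ell$ is the depth of $u$:*
$$P_j(I)\le1/R,\qquad P_j(B_u)\le2\iota2^{-\ell},\qquad|X_u|\le9m\iota.$$

*Proof.* Fix a probe $j$ and a round $\ell$. Represent the next states as images of independent uniform variables on $(0,1)$ under the quantile function of $P_j$. Except with probability $2^{\ell+2}e^{-\iota}$, the $4\iota2^\ell$ uniform variables hit every open dyadic interval of length $2^{-\ell-2}$.

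The quantile function is monotone. Hence an interval of $P_j$-mass greater than $2^{-\ell-1}$ has a preimage that contains such a dyadic interval. So every interval missed in round $\ell$, including a single point, has mass at most $2^{-\ell-1}$.

A union bound over $j$ and $\ell$ costs at most $8mRe^{-\iota}$. On the remaining event, every state in $X^\ell$ has mass at most $2^{-\ell}$, and every gap has mass at most $2^{-L}$. Condition on such an outcome of step 1.

Let $u$ have depth $\ell$. Each gap, and each state in $X^{\ell'}$ with $\ell'\ge\ell$, belongs to $B_u$ independently with probability $2^{-\ell}$. Nothing else belongs to $B_u$. Thus $2^\ell P_j(B_u)$ is a sum of independent $[0,1]$-valued variables with mean at most $1$. By Lemma A.2(a), it is at most $2+\iota\le2\iota$, except with probability $e^{-\iota}$.

Similarly, $|X_u|$ has mean at most $4m\iota$, so it is at most $9m\iota$ except with probability $e^{-\iota}$. A union bound over nodes and probes finishes the proof. ∎

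**Proof of Lemma 4.1.** Condition on an outcome of steps 1–2 that satisfies Lemma B.2. Apply Lemma A.2(a) and use $R2^{-\ell}\ge1$. Except with probability $2mRe^{-\iota}$, the batch for depth $\ell$ satisfies
$$\#\{t:x_{jt}\in B_u\}\le5\iota R2^{-\ell}\tag{4}$$
for all $\ell$, all $j$ and all nodes $u$ of depth $\ell$.

Fix an agent $i$ and a node $u$ of depth $\ell$. Condition also on the batches for depths greater than $\ell$. This fixes the functions $f_c(e_c^s)$ of the children of $u$, while the batch for depth $\ell$ remains independent.

Let $\mathcal V$ be the set of functions $f:\mathcal S\to[0,2H]$ with the following properties:

- $f$ vanishes outside $B_u$ and takes values in $\{0,2H\}$ on $X_u$.
- If $u$ is internal, then for each child $c$, $f$ agrees on $B_c$ with one of the functions $f_c(e_c^s)_i$.
- If $u$ is a leaf, then $f$ agrees on the union of its gaps with a single function $v_i^s$.

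The pieces have disjoint supports, and all gaps of a leaf have the same weights in (3). Therefore $f_u(e)_i$ lies in the convex hull of $\mathcal V$ for every $e\in\Omega$. The estimation error is linear in the function, so it suffices to bound its norm on $\mathcal V$. By Lemmas B.1 and B.2,
$$|\mathcal V|\le2^{9m\iota}e^{4km\iota}.$$

Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\mathbb R^m$ with $|\mathcal N|\le5^m$. Then $|\mathcal V||\mathcal N|\le e^{11km\iota}$. For $f\in\mathcal V$ and $g\in\mathcal N$, put
$$Y_{jt}=g_j\big(h_j(z_{jt})f(x_{jt})-(\Phi\mu f)_j\big).$$
These variables are independent and centered, and they satisfy
$$Y_{jt}^2\le8H^2g_j^2\big(1_{B_u}(x_{jt})+P_j(B_u)\big),\qquad\mathbb EY_{jt}^2\le4H^2g_j^2P_j(B_u).$$
When (4) holds, it follows that
$$\sum_{j,t}(Y_{jt}^2+\mathbb EY_{jt}^2)\le(40+16+8)H^2\iota R2^{-\ell}=:V.$$

Apply Lemma A.2(b) with $\tau=12km\iota$, and take a union bound over $\mathcal V\times\mathcal N$. Outside an event of probability $e^{-\iota}$, (4) implies $\sum_{j,t}Y_{jt}<\sqrt{2V\tau}$ for all $f$ and $g$.

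The norm of a vector is at most twice its largest inner product with a point of $\mathcal N$. So the estimation error of every $f\in\mathcal V$ has norm at most
$$\frac2R\sqrt{2V\tau}=2\sqrt{1536}\,H\iota\sqrt{\frac{km}R}\,2^{-\ell/2}\le\beta2^{-\ell/2}.$$
After a union bound over $u$ and $i$, the total failure probability is at most $(12mR+2mR+2nR)e^{-\iota}\le16nmRe^{-\iota}$. ∎

**Proof of Lemma 4.2.** The point $e_o$ and all representatives lie in $E$, and $\sigma$ selects equilibria. Hence the output is a Nash plan.

Let $u$ have parent $p$. Since $e_p\in E$, the pair $(w_p,y_u(e_p))$ lies in $T_u$. By the soft-net property, every representative $e_u^s=(w_u^s,\alpha_u^s)$ with $\psi_u^s(e_p)>0$ satisfies
$$\|w_u^s-w_p\|_*<2\zeta,\qquad\|y_u(e_u^s)-y_u(e_p)\|_*<2\zeta.\tag{5}$$
Likewise, the parameter chosen for a gap in $\mathcal I_u$ is within $2\zeta$ of $w_u$. Summing along a path from the root gives $\|w(x)-w_o\|_*\le2\zeta(L+1)$.

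For a node $u$ with parent $p$, and for a gap $I\in\mathcal I_u$, define
$$D_u=f_u(e_u)-\sum_s\psi_u^s(e_p)f_u(e_u^s),\qquad D_I=\Big(v-\sum_s\psi^s(w_u)v^s\Big)1_I.$$
Evaluate (3) at $e_u$ and sum over all nodes. The first terms of (3) add up to $v1_X$, so rearranging gives
$$v-f_o(e_o)=\sum_{u\ne o}D_u+\sum_ID_I.\tag{6}$$
Order the nodes by increasing depth and place the gaps last. By the sampling rule in step 6, the terms of (6) are martingale differences.

Let $u$ have depth $\ell$. By (5) and $\mathcal E$, every representative of positive weight satisfies
$$\|\Phi\mu f_u(e_u^s)-y_u(e_p)\|_*\le\beta2^{-\ell/2}+2\zeta\le2\beta2^{-\ell/2}.$$
Their weighted average satisfies the same bound, so $\|\Phi\mu D_u\|_*\le4\beta2^{-\ell/2}$. The squares of these bounds sum to $16\beta^2$ on each level.

For a gap, $\|\Phi\mu D_I\|_*^2\le4H^2\sum_jP_j(I)^2$. Since $P_j(I)\le1/R$, these bounds sum to at most $4H^2m/R\le\beta^2$.

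The total is at most $(16L+1)\beta^2\le24\iota\beta^2$. Apply Lemma A.2(c) with $\tau=\iota$ to each of the $n$ columns. Except with probability $2ne^{-\iota}$, every column of $\Phi\mu(v-f_o(e_o))$ has norm at most $\sqrt{48}\,\iota\beta\le7\iota\beta$. ∎

**Proof of Proposition 4.3.** Step 1 uses at most $8m\iota R$ draws, and step 4 uses $m(L+1)R\le1.5m\iota R$. The conclusions of Lemmas 4.1 and 4.2 hold together except with probability $(16nmR+2n)e^{-\iota}\le\delta$. Assume that they hold.

Put $\bar w=\mu f_o(e_o)\in\mathcal W$ and $\kappa=2H\sqrt{d/R}$. Lemma 4.1 at the root and the assumption on $\hat\Phi$ give
$$\|\hat\Phi\bar w-y_o(e_o)\|_*\le\beta+\kappa.$$
The minimizer $w_o$ satisfies the same inequality, so
$$\|\hat\Phi(\bar w-w_o)\|_*\le2\beta+2\kappa.$$

We have $|v_i-f_o(e_o)_i|\le2H$ and $\|\hat\Phi\|\le2\sqrt m$. Lemma 4.2 therefore gives
$$\|\hat\Phi(\mu v-\bar w)\|_*\le7\iota\beta+\kappa,\qquad\|\hat\Phi(w_o-w(x))\|_*\le6\iota H\sqrt m/R.$$
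Finally, $\mu v$ and $w(x)$ both lie in $\mathcal W$, so $R^{-1/2}\|\mu v-w(x)\|_*\le2\kappa$.

Using $\|\theta\|_G\le\|\hat\Phi\theta\|+R^{-1/2}\|\theta\|$ and $d\le m$, we conclude that
$$\|\mu v_i-w_i(x)\|_G\le7\iota\beta+2\beta+5\kappa+6\iota H\sqrt m/R\le7\iota\beta+3\beta\le\eta.\qquad∎$$

### B.2 Proof of Theorem 3.1

Assume the conclusion of Proposition 4.3. Lemma A.3 gives $|\phi(z)^\top\theta|\le\|\theta\|_G$. Since $b=0$, for all $i$, $x$ and $a$ we have
$$\big|Q_i^{w(x)}(x,a)-(r_i+\gamma Pv_i)(x,a)\big|\le\eta.$$
The profile $\pi(x)$ is an equilibrium of $Q^{w(x)}(x,\cdot)$ with payoff $v(x)$. Hence, for every action $a_i$,
$$(r_i+\gamma Pv_i)(x,a_i,\pi_{-i}(x))-\eta\ \le\ v_i(x)\ \le\ (r_i+\gamma Pv_i)(x,\pi(x))+\eta.$$

Apply the left inequality along a trajectory of any deviation $(\nu,\pi_{-i})$, multiply the $t$-th term by $\gamma^t$, and sum the expectations. Since $v_i$ is bounded, the sum telescopes to $V_i^{\nu,\pi_{-i}}\le v_i+H\eta$. The right inequality, applied along $\pi$, gives $v_i\le V_i^\pi+H\eta$. The Nash gap is thus at most $2H\eta\le\epsilon$ at every state.

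With $m=2d$, we have $2H\eta=1280H^2\iota^2\sqrt{2kd/R}$. Therefore $R=\tilde O(kdH^4/\epsilon^2)$, and the number of samples is at most $20d\iota R=\tilde O(kd^2H^4/\epsilon^2)$. ∎

### B.3 Proof of Theorem 3.2

The next lemma is a stationary version of the optimism argument of Cisneros-Velarde and Koyejo (2023). The convex combination in (1) takes the place of clipping and keeps the values in $\mathcal U$.

**Lemma B.3 (Optimism).** *Let $b=\min\{1,\eta\|\phi\|_{G^{-1}}/H\}$. If a Nash plan satisfies the conclusion of Proposition 4.3, then the Nash gap of $\pi$ at $x_0$ is at most $3H\eta\,\mathbb E_{\rho^\pi}\|\phi\|_{G^{-1}}$.*

*Proof.* Fix $i$ and put $\bar v=\min\{v_i,H\}$, so that $r_i+\gamma P\bar v\le H$. We claim that at every $z=(x,a)$,
$$r_i+\gamma P\bar v\ \le\ Q_i^{w(x)}\ \le\ r_i+\gamma Pv_i+3Hb.\tag{7}$$
If $b(z)=1$, then $Q_i^{w(x)}(z)=2H$ and both inequalities hold. Otherwise, Cauchy–Schwarz gives $|\phi^\top w_i(x)-Pv_i|\le Hb$ at $z$. Then
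$$Q_i^{w(x)}\ge(1-b)(r_i+\gamma P\bar v-Hb)+2Hb\ge r_i+\gamma P\bar v,$$
$$Q_i^{w(x)}\le r_i+\gamma\phi^\top w_i(x)+2Hb\le r_i+\gamma Pv_i+3Hb.$$
This proves (7).

The equilibrium property and the left side of (7) give $v_i(x)\ge(r_i+\gamma P\bar v)(x,a_i,\pi_{-i}(x))$ for every $a_i$. The right-hand side is at most $H$, so the inequality also holds with $\bar v(x)$ on the left. Telescoping shows that every deviation has value at most $\bar v\le v_i$.

Telescoping the right side of (7) along $\pi$ gives $v_i(x_0)\le V_i^\pi(x_0)+3H^2\,\mathbb E_{\rho^\pi}b$. The lemma follows from the definition of $b$. ∎

We now analyze Algorithm 2. Its choice of $m$ satisfies $d\le m=O(d\log(dR))$. Call an iteration *good* if the following hold:

1. The conclusion of Proposition 4.3 holds.
2. Every $c(g)$ is estimated to within $1$.
3. The new row of $\hat\Phi$, if there is one, has error at most $(mR)^{-1/2}$.

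Suppose all earlier iterations were good. Then $\|\hat\Phi-\Phi\|\le R^{-1/2}$, so condition 1 fails with probability at most $\delta/(2m)$. Since $|g^\top G^{-1/2}\phi|\le\sqrt R$, Hoeffding's inequality shows that condition 2 fails with probability at most $2^{d+1}e^{-2m\iota}\le e^{-\iota}$. By Lemma A.2(c), condition 3 fails with probability at most $2e^{-\iota}$. As $3e^{-\iota}\le\delta/(2m)$, all iterations are good with probability at least $1-\delta$. Assume that they are.

*The output is correct.* For a uniform $g\in\{\pm d^{-1/2}\}^d$ and any vector $\theta$, we have $\mathbb E(g^\top\theta)^2=\|\theta\|^2/d$ and $\mathbb E(g^\top\theta)^4\le3\|\theta\|^4/d^2$. Hölder's inequality gives $\mathbb E|g^\top\theta|\ge\|\theta\|/\sqrt{3d}$.

If the algorithm stops, then $c(g)\le4$ for all $g$, and so $\mathbb E_{\rho^\pi}\|\phi\|_{G^{-1}}\le4\sqrt{3d}$. By Lemma B.3, the Nash gap is at most $21H\eta\sqrt d\le\epsilon$.

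*The algorithm stops.* If iteration $j$ does not stop, the chosen $g$ satisfies
$$g^\top G^{-1/2}\,\mathbb E_{\rho_j}[h_j\phi]=c(g)>2.$$
The new row $\hat\varphi$ therefore has $\|\hat\varphi\|_{G^{-1}}\ge2-\sqrt R\,(mR)^{-1/2}\ge1$. It replaces a zero row, so $\det G$ is multiplied by $1+\|\hat\varphi\|_{G^{-1}}^2\ge2$.

Initially $\det G=R^{-d}$. Every row of $\hat\Phi$ has norm at most one, so $\det G\le(m+1)^d$ throughout. If all $m$ iterations failed to stop, we would have $2^m\le((m+1)R)^d$, contrary to the choice of $m$.

*The number of episodes.* Each draw takes one episode, so an iteration uses at most $19m\iota R$ episodes. The choice of $R$ gives $R=\tilde O(kd^2H^4/\epsilon^2)$. The total is at most $19m^2\iota R=\tilde O(kd^4H^4/\epsilon^2)$. ∎

## C Remaining proofs

**Proof of Lemma A.1.** Take a maximal subset $\{t^s\}$ of $T$ whose points are at mutual distance at least $\zeta$. Comparing volumes bounds its size by $(1+2\varrho/\zeta)^q$. Let $D(t)=\min_s\|t-t^s\|$, and let $\psi^s(t)$ be proportional to
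$$\max\{0,\ D(t)+\zeta-\|t-t^s\|\}.$$
The normalizing sum is at least $\zeta$, so the weights are continuous everywhere. Maximality gives $D(t)<\zeta$ on $T$, which yields the soft-net property. ∎

**Proof of Lemma A.2.** Part (a) follows from $\mathbb Ee^Y\le e^{(e-1)M}$ and Markov's inequality.

Part (b) is due to Bercu and Touati (2008). The inequality $e^{y-y^2/2}\le1+y+y^2/2$ holds for all real $y$, and it implies
$$\mathbb E\exp\Big(\lambda\sum_tY_t-\frac{\lambda^2}2\sum_t(Y_t^2+\mathbb EY_t^2)\Big)\le1.$$
Apply Markov's inequality with $\lambda=\sqrt{2\tau/V}$.

Part (c) is the Hilbert-space case of Theorem 3.5 of Pinelis (1994). ∎

**Proof of Lemma A.3.** By restricting to the span of the features, and adding arbitrary points afterwards, we may assume that the features span $\mathbb R^d$. Let $M$ be the supremum of $\det\sum_{j\le2d}\phi(z_j)\phi(z_j)^\top$ over all choices of $2d$ points. Choose points whose matrix $A$ has $\det A\ge\frac{2d+1}{2d+2}M$.

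Fix $z$, and put $\lambda=\|\phi(z)\|_{A^{-1}}^2$ and $A'=A+\phi(z)\phi(z)^\top$. The $2d+1$ vectors forming $A'$ have squared $(A')^{-1}$-norms that sum to $d$. Removing the one with the smallest such norm multiplies the determinant by at least $\frac{d+1}{2d+1}$. Hence
$$M\ge\frac{d+1}{2d+1}(1+\lambda)\det A\ge\frac{1+\lambda}2M.$$
Thus $\lambda\le1$, and Cauchy–Schwarz finishes the proof. ∎

**Proof of Proposition A.4.** We use the hypercube construction of Zhou et al. (2021) and Weisz et al. (2022). All agents but one have a single action and zero reward. Put $q=d-2$ and $\lambda=32\epsilon/H^2\le1/(4H)$.

The remaining agent has actions $a\in\{\pm1\}^q$. It earns $1$ at $x_0$ and $0$ at an absorbing state. For an unknown $\theta\in\{\pm1\}^q$, action $a$ leads from $x_0$ to the absorbing state with probability $\frac1{2H}-\lambda\,a^\top\theta/q$, and otherwise stays at $x_0$. This game is linear, with features $(1,a,0)$ at $x_0$ and $(0,0,1)$ at the absorbing state.

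A stationary policy with mean action $\bar a$ has value
$$\Big(\frac1H+\gamma\Big(\frac1{2H}-\frac{\lambda\,\bar a^\top\theta}q\Big)\Big)^{-1}.$$
The denominator is at most $2/H$, so the gap of this policy is at least $4\epsilon(1-\bar a^\top\theta/q)$. Success therefore requires $\bar a^\top\theta/q\ge3/4$. For uniform $\theta$, this gives $\mathbb E[\bar a^\top\theta/q]\ge9/16-1/4=5/16$.

Flipping one coordinate of $\theta$ changes the law of any single response by at most $32H\lambda^2/q^2$ in KL divergence. The chain rule and Pinsker's inequality give $\mathbb E[\bar a_s\theta_s]\le4\lambda\sqrt{NH}/q$ for each coordinate $s$. Hence $4\lambda\sqrt{NH}/q\ge5/16$, and so $N=\Omega(d^2H^3/\epsilon^2)$. ∎
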